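# Minimax rates and exact sup-norm risk for regression with long memory errors of a given Hermite rank

Claude

*Autonomous unpublished manuscript*

**Abstract** We study fixed-design regression with errors $G(\xi_k)$, where $G$ has Hermite rank $m$ and bounded variance, and the covariances of the Gaussian sequence $\{\xi_k\}$ are bounded by a fixed multiple of $k^{-\alpha}$, with $m\alpha<1$. Risks are maximized over the regression function and over this class of error laws. For smooth and piecewise smooth functions of smoothness $s$, we prove that no estimator improves on the rate $n^{-2sm\alpha/(2s+m\alpha)}$ known for the mean integrated squared error of wavelet estimators. In sup-norm the minimax rate is $\{(\ln n)^m/n^{m\alpha}\}^{s/(2s+m\alpha)}$. We find the exact sup-norm constant when $s\le1$, the spectral density obeys a sharp upper bound, and the leading Hermite coefficient is positive and small relative to the variance bound. The constant is given by an obstacle problem, and for even $m$ no linear estimator attains it. The sup-norm rate can be attained without knowing the smoothness, or without knowing $(m,\alpha)$, but not without knowing both. The lower bounds use error laws that depend on $n$ and conceal the Gaussian sequence.

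**Keywords** Minimax lower bound · Exact asymptotic constant · Nonlinear wavelet-based estimator · Long-range dependence · Hermite rank · Obstacle problem

## 1 Introduction

Suppose that we observe

$$Y_k=g(x_k)+\varepsilon_k,\qquad x_k=k/n,\quad k=1,\dots,n,\tag{1}$$

and wish to estimate the function $g$ on $[0,1]$. A standard model for non-Gaussian long memory errors is $\varepsilon_k=G(\xi_k)$, where $\{\xi_k\}$ is a stationary Gaussian sequence whose covariances decay like $k^{-\alpha}$. If $G$ has Hermite rank $m$ and $m\alpha<1$, the covariances of the errors decay like $k^{-m\alpha}$ and are not summable (Taqqu, 1975).

For Gaussian errors the optimal rates are well understood; see Hall and Hart (1990), Wang (1996) and Johnstone and Silverman (1997). Csörgő and Mielniczuk (1995) studied the maximal deviation of kernel estimators in that case. Optimal rates are also known for linear processes (Feng and Beran, 2013) and for random designs (Yang, 2001; Kulik and Raimondo, 2009). Recent results on penalized estimators under dependence are given by Caron Parte et al. (2026).

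For general rank, Li and Xiao (2007) expanded the mean integrated squared error (MISE) of a thresholded wavelet estimator of a piecewise smooth function. Balancing the two terms of their expansion gives the rate $n^{-2sm\alpha/(2s+m\alpha)}$, where $s$ is the smoothness. They noted that this is the Gaussian minimax rate when $m=1$, and that their thresholds depend on $m$ and $\alpha$. Two questions remain. Does the Hermite rank describe the difficulty of the problem, or only the behavior of one estimator? Can one do without knowing $m$ and $\alpha$?

We know of no matching lower bound for $m\ge2$. The Gaussian lower bounds use $G(x)=x$, which has rank one. There is also a structural obstacle. A local shift $t$ in the level of $\{\xi_k\}$ moves the mean of the errors by a quantity of order $t^m$, but it usually changes the shape of their distribution as well. A nonlinear estimator might read $t$ from the shape and remove its effect on the mean.

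We construct transformations of rank $m$ for which, up to a negligible distance in total variation, the shift only translates the error distribution. With them we determine the minimax rates in MISE and in sup-norm over the class of rank $m$ errors with bounded variance and a polynomial covariance bound. For $s\le1$ and a subclass defined by the spectral density and the leading Hermite coefficient, we obtain the exact sup-norm constant. This is a counterpart of the white noise theorems of Korostelev (1993) and Donoho (1994). Finally, we show that simultaneous adaptation to smoothness and memory over these classes is impossible.

Section 2 defines the classes and the estimators. Section 3 states the results, and Sect. 4 proves them. The letters $c$ and $C$ stand for positive constants that may vary and do not depend on $n$, on $g$ or on the error law within its class.

## 2 Notations and estimators

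Let $\{\xi_k\}$ be a stationary Gaussian sequence with mean 0, variance 1 and covariance $r(k)$. Let $H_l$ be the monic Hermite polynomials and put $J(l)=E\{G(\xi_1)H_l(\xi_1)\}$. The Hermite rank of $G$ is the least $l\ge 0$ with $J(l)\ne0$. Fix $m\ge1$ and $\alpha>0$ with

$$a:=m\alpha<1,$$

and fix constants $\sigma,C_0>0$ and $C_1\ge\max(1,C_0)$. The class $\mathcal E=\mathcal E(m,\alpha)$ consists of the laws of $\{G(\xi_k)\}$ for which

$$G\text{ has Hermite rank }m,\qquad EG^2(\xi_1)\le\sigma^2,\qquad |r(k)|\le C_1k^{-\alpha}\quad(k\ge1).\tag{2}$$

Define $c_\alpha$ by $|x|^{-\alpha}=c_\alpha\int e^{ix\lambda}|\lambda|^{\alpha-1}d\lambda$. For $\kappa>0$, the subclass $\mathcal E_\kappa\subset\mathcal E$ requires in addition that $r(k)=\int_{-\pi}^{\pi}e^{ik\lambda}f(\lambda)d\lambda$ and

$$0<J(m)\le m!\,\kappa,\qquad r(k)\sim C_0k^{-\alpha},\qquad f(\lambda)\le C_0c_\alpha|\lambda|^{\alpha-1}+C_1.\tag{3}$$

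Every member of $\mathcal E_\kappa$ satisfies the assumptions that Li and Xiao (2007) place on the errors.

Let $\Sigma(s,L)$ be the set of $g$ with $\|g\|_\infty\le L$ whose derivative of order $\lceil s\rceil-1$ is Hölder with exponent $s-\lceil s\rceil+1$ and constant $L$. Let $\Sigma_K(s,L)$ be the set of $g$ with $\|g\|_\infty\le L$ that have this smoothness between at most $K$ unknown break points.

**Wavelet-based estimators.** Write $[y]_T=\max(-T,\min(y,T))$ and $N_i=n2^{-i}$. Let $I_{ij}$, $0\le j<2^i$, be the dyadic intervals of length $2^{-i}$, and fix an integer $d\ge s$. On each $I_{ij}$ let $\hat g_i$ be the least squares polynomial of degree $d$ fitted to the values $[Y_k]_{\sqrt{N_i}}$, $x_k\in I_{ij}$. Put

$$\hat b_{ij}=(\hat g_{i+1}-\hat g_i)1_{I_{ij}}.$$

Apart from the truncation, these are the details in a discrete version of the multiwavelet basis of Alpert (1993). Define $g_i$ and $b_{ij}$ in the same way from the untruncated values $g(x_k)$. The first estimator is

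$$\hat g=\hat g_p+\sum_{i=p}^{q-1}\sum_j\hat b_{ij}\,I\big(\|\hat b_{ij}\|_\infty>\delta_i\big),\qquad \delta_i=C_2N_i^{-a/2}(i-p+1)^{m/2}.\tag{4}$$

Here $2^q\asymp n^{1-\epsilon}$ with $0<\epsilon\le 2s(1-a)/(2s+a)$, and $C_2$ is a large constant depending on $m,\alpha,\sigma,C_1,d$. Thresholds that grow with the level in this way go back to Delyon and Juditsky (1996).

For $g\in\Sigma(s,L)$ we have $\|b_{ij}\|_\infty\le B_i:=C_3L2^{-is}$, with $C_3=C_3(s,d)$; see the proof of Theorem 3.1. The second estimator uses no parameter of the errors:

$$\check g=\hat g_0+\sum_{i=0}^{q'-1}\sum_j\hat b_{ij}\,I\big(\|\hat b_{ij}\|_\infty\le2B_i\big),\qquad 2^{q'}\asymp n^{1/(2s+1)}.\tag{5}$$

**The obstacle problem.** Let $\mathbb H$ be the completion of $C_c^\infty(\mathbb R)$ in the norm

$$\|u\|_{\mathbb H}^2=\frac1{4\pi^2c_\alpha}\int|\hat u(\lambda)|^2|\lambda|^{1-\alpha}d\lambda,\qquad \hat u(\lambda)=\int e^{-i\lambda x}u(x)dx.$$

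The squared norm is a multiple of $\iint\{u(x)-u(y)\}^2|x-y|^{\alpha-2}dxdy$, so taking absolute values does not increase it. The space embeds continuously in $L^{2/\alpha}(\mathbb R)$ and compactly in $L^m[-1,1]$ (Di Nezza et al., 2012). Hence

$$\gamma=\inf\Big\{\max\big(\|u\|_{\mathbb H}^2,\|v\|_{\mathbb H}^2\big):\ u^m-v^m\ge1-|x|^s\ \text{ a.e. on }[-1,1]\Big\}\tag{6}$$

is positive, finite and attained. Put

$$h_n=\left\{\frac{\kappa^2}{4L^2n^{a}}\left(\frac{2aC_0\ln n}{(2s+a)\gamma}\right)^m\right\}^{1/(2s+a)},\qquad\psi_n=Lh_n^s.\tag{7}$$

These sequences satisfy

$$2\psi_n\sim\kappa\left\{\frac{2C_0\ln(1/h_n)}{\gamma\,(nh_n)^\alpha}\right\}^{m/2}.\tag{8}$$

**An estimator for the exact constant.** Fix an integer $D$ and put $b=\lfloor nh_n/D\rfloor$. For $0\le j<\lfloor n/b\rfloor$, let $\bar Y_j$ be the mean of $[Y_k]_{\sqrt b}$ over the block $jb<k\le(j+1)b$. For $-D\le l<D$ put

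$$A_l(u)=D\int_{l/D}^{(l+1)/D}u^m,\qquad t_l=D^{-s}\max(|l|,|l+1|)^s.$$

For $D\le j\le\lfloor n/b\rfloor-D$, let $\Theta_j$ be the set of numbers $\vartheta$ for which some $u$ with $\|u\|_{\mathbb H}^2\le\gamma$ satisfies

$$|\bar Y_{j+l}-\vartheta-2\psi_nA_l(u)|\le\psi_n(t_l+1/D),\qquad -D\le l<D.\tag{9}$$

On $(jb/n,(j+1)b/n]$ set $g_D^*=(\min\Theta_j+\max\Theta_j)/2$. If $\Theta_j$ is empty or undefined, set $g^*_D=\bar Y_j$ instead. The first and last values are extended to the ends of $[0,1]$.

## 3 Main results

Infima below are over all estimators $\tilde g$, and $a=m\alpha<1$ throughout.

**Theorem 3.1** *Let $s,L>0$ and $K=K_n=O(n^{a/(2s+a)})$. Then*

$$\inf_{\tilde g}\ \sup_{\Sigma_K(s,L)\times\mathcal E}E\int(\tilde g-g)^2\asymp n^{-2sa/(2s+a)},\tag{10}$$

$$\inf_{\tilde g}\ \sup_{\Sigma(s,L)\times\mathcal E}E\|\tilde g-g\|_\infty\asymp\left\{\frac{(\ln n)^m}{n^a}\right\}^{s/(2s+a)}.\tag{11}$$

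*The estimator $\hat g$ attains (10) with $2^p\asymp n^{a/(2s+a)}$ and attains (11) with $p=0$. The lower bounds remain true for $K=0$, for every $\mathcal E_\kappa$ in place of $\mathcal E$, and for estimators that are told the error law.*

*Remark 3.1* By (10), the rate of Li and Xiao (2007) is minimax over $\mathcal E$ for every rank, and it survives a polynomially growing number of jumps. By (11), classes with the same covariance exponent $m\alpha$ but different ranks have different sup-norm rates. The squared thresholds of Li and Xiao contain the factor $(\ln n)^{m+1}$. Those in (4) contain at most a multiple of $(\ln n)^m$, and (11) shows that no method can remove this factor from the sup-norm rate. Only two moments of the errors are assumed.

*Remark 3.2* In our lower bounds both $G$ and $r$ depend on $n$. The theorems concern risk that is uniform over a class of error laws. We claim no lower bound for a single non-Gaussian law held fixed as $n\to\infty$, and such a law may allow faster rates.

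Call an estimator linear if it has the form $\sum_kW_k(x)Y_k$ with nonrandom weights.

**Theorem 3.2** *Let $0<s\le1$. There is $c_*=c_*(m,\alpha,s)>0$ such that, if $\kappa\le c_*\sigma$, then*

$$\lim_{n\to\infty}\ \psi_n^{-1}\inf_{\tilde g}\ \sup_{\Sigma(s,L)\times\mathcal E_\kappa}E\|\tilde g-g\|_\infty=1.\tag{12}$$

*The limit is attained by $g_D^*$ when $D\to\infty$ slowly enough. If $m$ is even and the infimum is restricted to linear estimators, the lower limit in (12) is at least $2^{2s/(2s+a)}$.*

*Remark 3.3* For independent Gaussian errors, a kernel estimator attains the exact constant (Korostelev, 1993). Donoho (1994) explained this through optimal recovery with noise in a Hilbert ball. We follow his viewpoint, but the extreme noise patterns are now the $m$-th powers of the elements of a ball. For even $m$ they are nonnegative, and a linear estimator cannot exploit this. The same powers govern the law of the iterated logarithm and the tails of Hermite processes (Mori and Oodaira, 1986; Moldavskaya, 2026). The exact constant for $s>1$, or for larger $\kappa/\sigma$, is not determined here.

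**Theorem 3.3**

*(i) Let $0<s_0\le d$ and choose $\epsilon$ in (4) as for $s=s_0$. Then $\hat g$ with $p=0$ attains (11) for all $s\in[s_0,d]$ and all $L$.*

*(ii) Over $\Sigma(s,L)$, the estimator $\check g$ attains the rates (10) and (11) for all $m,\alpha,\sigma,C_1$ with $m\alpha<1$.*

*(iii) Let $s<s'$ and $\alpha<\alpha'<1/m$. For either loss, an estimator that attains the minimax rate on $\Sigma(s,L)\times\mathcal E(m,\alpha')$ misses the minimax rate on $\Sigma(s',L)\times\mathcal E(m,\alpha)$ by a power of $n$.*

*Remark 3.4* Li and Xiao (2007, Remark 3.1) suggest estimating the memory parameter, or the variance at each level, and inserting it in the thresholds. Part (iii) shows that no such procedure is rate optimal uniformly over these classes when the smoothness is also unknown.

## 4 Proofs

Lemma 4.1 gives the moment bounds used for all three estimators. Lemmas 4.2–4.4 construct the least favourable errors and priors. Lemmas 4.5 and 4.6 connect the constant $\gamma$ with the lower and upper bounds. For a random variable, $\|\cdot\|_\nu$ is the $L^\nu$ norm.

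**Lemma 4.1** *There is $\beta>0$ with the following property. Let the error law be in $\mathcal E$, let $\|g\|_\infty\le L$ and $N\ge1$, and let $k$ run over at most $2N$ consecutive indices with $|w_k|\le1/N$. Then*

$$\sum_kw_k\{[Y_k]_{\sqrt N}-g(x_k)\}=S+\Delta,\qquad S=\frac{J(m)}{m!}\sum_kw_kH_m(\xi_k),\tag{13}$$

*where $\|S\|_\nu\le C\nu^{m/2}N^{-a/2}$ and $\|\Delta\|_\nu\le C_\nu N^{-a/2-\beta}$ for all $\nu\ge2$. The first constant does not depend on $L$.*

*Proof* By (2), $ES^2\le CN^{-a}$, and hypercontractivity gives the bound for $S$. Choose $0<4\beta<\min(\alpha,1-a)$. We may assume $T:=\sqrt N>2L$, since otherwise the left side of (13) is bounded.

Put $G_k=[g(x_k)+G]_T-g(x_k)$. Then $|G_k|\le\min(|G|,2T)$ and $|G_k-G|\le|G|I(|G|>T/2)$. The second bound gives $\|(G_k-G)(\xi_k)\|_{1+\beta}\le CN^{-1/2+\beta}$. By Hölder's inequality, the Hermite coefficients of $G_k$ and $G$ of order at most $m$ differ by $O(N^{-1/2+\beta})$. They therefore contribute $O(N^{-a/2-\beta})$ to $\|\Delta\|_\nu$.

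It remains to bound $\Delta'=\sum w_kR_k(\xi_k)$, where $R_k$ is the part of $G_k$ of order above $m$. The first bound on $G_k$ gives $\|R_k(\xi_k)\|_\nu\le C_\nu T^{1-2/\nu}$.

As in Nourdin and Nualart (2020), we use Meyer's inequalities. Let $\mathcal D$ be the Malliavin derivative and $\mathcal L$ the Ornstein–Uhlenbeck generator. If $X$ has no chaos component of order at most $m$, then the $L^\nu$ norms of $X$ and of $\mathcal D^{m+1}(-\mathcal L)^{-(m+1)/2}X$ are equivalent (Nualart, 2006, Theorem 1.5.1 and Proposition 1.5.8).

Write $\xi_k=W(e_k)$ for an isonormal process $W$. The operator above sends $R_k(\xi_k)$ to $\tilde R_k(\xi_k)e_k^{\otimes(m+1)}$ for some function $\tilde R_k$. Thus $V_k=\tilde R_k^2(\xi_k)$ satisfies $EV_k^t\le C_tN^{t-1}$ for $t\ge1$, and

$$\|\Delta'\|_{2\nu}^2\le C_\nu N^{-2}\sum_{|l|\le2N}|r(l)|^{m+1}\Big\|\sum_kV_k\Big\|_\nu\le C_\nu N^{-1-a-4\beta}\Big\|\sum_kV_k\Big\|_\nu.\tag{14}$$

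Let $\nu$ be an integer. Split the indices into a bounded number of residue classes, so that any $\nu$ variables $\xi_k$ in one class have covariance matrix at most $(1+2\beta)I$. For such variables and nonnegative functions $f_j$,

$$E\prod_jf_j(\xi_{k_j})\le\prod_j\|f_j(\xi_{k_j})\|_{1+2\beta}$$

(Chen et al., 2015, Theorem 1). Expand the $\nu$-th power of the sum of the $V_k$ over one class. A term with $l$ distinct indices has expectation at most $C_\nu N^{\nu-l/(1+2\beta)}$, and there are $O(N^l)$ such terms. Hence $\|\sum V_k\|_\nu\le C_\nu N^{1+2\beta}$, and (14) completes the proof. □

Suppose that $N$ is at least a fixed positive power of $n$. Taking $\nu$ large shows that the maximum of $O(n)$ remainders $\Delta$ has $L^2$ norm $O(N^{-a/2-\beta/2})$. It also shows that sums $E_1,\dots,E_M$ of the form (13), with $M=O(n)$, satisfy for $t\ge1$

$$P\big(|E_j|>Ct^{m/2}N^{-a/2}\big)\le C'(e^{-t}+n^{-8}),\qquad\big\|\max_j|E_j|\big\|_2\le C'(1+\ln M)^{m/2}N^{-a/2},\tag{15}$$

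where $C$ does not depend on $L$.

The next lemma is the key to the lower bounds. Its first step is a randomized map from one location family to another. Related maps are used in reductions between statistical problems (Lou et al., 2025). Here the map must also be made deterministic and given an exact Hermite rank.

**Lemma 4.2** *For each $\beta_0>0$ there is $c_*=c_*(m,\beta_0)\in(0,(m!)^{-1/2}]$ with the following property. Let $0<\kappa\le c_*\sigma$. Let $\{\mu_k\}$ be a centered stationary Gaussian sequence with standard deviation $0<\varsigma\le n^{-\beta_0}$, and put*

$$\xi_k=\mu_k+(1-\varsigma^2)^{1/2}Z_k,\qquad A(t)=\kappa\varsigma^mH_m(t/\varsigma),$$

*where the $Z_k$ are i.i.d. standard normal and independent of $\{\mu_k\}$. For large $n$ there is $G$ of rank $m$, with $J(m)=m!\kappa$ and $EG^2(\xi_1)\le\sigma^2$, such that*

$$d_{TV}\big(\{G(\xi_k)\}_{k\le n},\ \{A(\mu_k)+\eta_k\}_{k\le n}\big)=O(1/n).\tag{16}$$

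*Here the $\eta_k$ are i.i.d. centered logistic variables with variance $\sigma^2/4$, independent of $\{\mu_k\}$.*

*Proof* **Step 1: a randomized transformation.** Fix an integer $M$ with $\beta_0(M+1-m)\ge2$, and put $\rho=(1-\varsigma^2)^{1/2}$. Let $b_0=1$. By linear independence of the Hermite polynomials, there are $b_1,\dots,b_M\in C_c^\infty$ with $E\{b_l(Z_1)H_j(Z_1)\}=j!\,I(j=l)$ for $0\le j\le M$. Taylor's formula gives, for all real $w$,

$$Eb_l(Z_1+w)=w^l+O(|w|^{M+1}).\tag{17}$$

Let $\mathsf p$ be the density of $\eta_1$. It satisfies $|\mathsf p^{(j)}|\le C_j\sigma^{-j}\mathsf p$. Define

$$\mathsf p_l(y)=\frac1{l!}\,\partial_w^l\,\mathsf p\big(y-A(\rho w)\big)\Big|_{w=0},\qquad\mathsf p(y\mid x)=\sum_{l=0}^Mb_l(x/\rho)\,\mathsf p_l(y).$$

The polynomial $A(\rho w)$ has coefficients $O(\kappa)$. So for $l\ge1$ and $\kappa\le\sigma$ we have $\int\mathsf p_l=0$ and $|\mathsf p_l|\le C(\kappa/\sigma)\mathsf p_0$, with $C=C(m,M)$. If $c_*$ is small, $\mathsf p(\cdot\mid x)$ is therefore a probability density between $\mathsf p_0/2$ and $2\mathsf p_0$. By (17) and Taylor's formula in $L^1$,

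$$\int\big|E\,\mathsf p(y\mid t+\rho Z_1)-\mathsf p(y-A(t))\big|\,dy\le C|t|^{M+1}.\tag{18}$$

For $|t|>\rho$ this bound is trivial.

Let $\bar G(x)=\int y\,\mathsf p(y\mid x)dy$, with Hermite coefficients $\bar J(l)$. The integral $\int y\,\mathsf p_l(y)dy$ is the coefficient of $w^l$ in $A(\rho w)$. Hence (17) gives

$$E\{\bar G(\xi_1)\mid\mu_1\}=A(\mu_1)+O(|\mu_1|^{M+1}).$$

Multiply by $H_l(\mu_1/\varsigma)$ and take expectations. The left side becomes $\varsigma^l\bar J(l)$, so

$$\bar J(l)=m!\,\kappa\,I(l=m)+O(n^{-2}),\qquad0\le l\le m.\tag{19}$$

**Step 2: removing the randomization.** Let $Q(x,\cdot)$ be the quantile function of $\mathsf p(\cdot\mid x)$. For $\iota>0$ define, almost everywhere,

$$G_0(x)=Q\big(\iota\lfloor x/\iota\rfloor,\ x/\iota-\lfloor x/\iota\rfloor\big).$$

Replacing the $N(t,\rho^2)$ density by its averages over the intervals $[j\iota,(j+1)\iota)$ changes it by $O(\iota)$ in $L^1$, uniformly in $t$. After this replacement the fractional part of $x/\iota$ is uniform and independent of the integer part. Also, $x\mapsto\mathsf p(\cdot\mid x)$ is Lipschitz into $L^1$. By (18), the law of $G_0(t+\rho Z_1)$ is within $C(\iota+|t|^{M+1})$ of that of $A(t)+\eta_1$.

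The $\xi_k$ are independent given $\{\mu_k\}$. Summing over $k$ proves (16) for $G_0$ whenever $\iota\le n^{-2}$.

The functions $Q(x,\cdot)$ are bounded in $L^2(0,1)$. Freezing the Gaussian density and $H_l$ on each interval shows that, as $\iota\to0$,

$$E\{G_0(\xi_1)H_l(\xi_1)\}\to\bar J(l),\qquad\limsup EG_0^2(\xi_1)\le2\int y^2\mathsf p_0=\sigma^2/2+2A(0)^2.$$

Choose $\iota$ so small that (19) holds for $G_0$ and $EG_0^2(\xi_1)\le3\sigma^2/4$.

**Step 3: exact rank.** Put $G=G_0+\sum_{j=0}^m\lambda_j1_{[j,j+n^{-2}]}$. The matrix $(H_l(j))_{0\le l,j\le m}$ is invertible, so bounded numbers $\lambda_j$ cancel the errors in (19) exactly. The correction has $L^2$ norm $O(1/n)$. The probability that it affects any of the $n$ errors is $O(1/n)$. □

Put $k_0=\lceil s\rceil+2$.

**Lemma 4.3** *Let $u,v\in C_c^\infty$ be not both zero, with $\|u\|_{\mathbb H}^2,\|v\|_{\mathbb H}^2<\gamma$. There are a centered stationary Gaussian process $U$ on $\mathbb R$ and a number $\theta<1$ with the following properties.*

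*(i) The covariance satisfies $0\le R(z)\le|z|^{-\alpha}$, with equality for large $|z|$. The spectral density is at most $c_\alpha|\lambda|^{\alpha-1}$ and is $O(|\lambda|^{-2k_0-2})$ at infinity.*

*(ii) There is a basis $e$ of the span of $u$ and $v$, written as a vector, such that $u=\mathbf c_0\cdot e$, $v=\mathbf c_1\cdot e$ and $|\mathbf c_0|^2,|\mathbf c_1|^2\le\theta\gamma$. For every sufficiently large $P$, the process can be realized as*

$$U(z)=\sum_{j\in\mathbb Z}X_j\cdot e(z-Pj)+V(z),\tag{20}$$

*where the $X_j$ are i.i.d. standard Gaussian vectors and $V$ is an independent centered Gaussian process.*

*Proof* Let $B$ be the density of a sum of $2k_0+2$ i.i.d. centered uniform variables, scaled to have support $[-1,1]$. Then $B\ge0$ and $\hat B\ge0$. For $\Lambda>0$ put

$$R(z)=c\int_0^\Lambda B(tz)t^{\alpha-1}dt,\qquad c^{-1}=\int_0^1B(t)t^{\alpha-1}dt.$$

Then $0\le R(z)\le|z|^{-\alpha}$, with equality for $|z|\ge1/\Lambda$. The spectral density is

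$$f_\Lambda(\lambda)=\frac c{2\pi}|\lambda|^{\alpha-1}\int_{|\lambda|/\Lambda}^\infty\hat B(y)y^{-\alpha}dy.$$

It is positive, has exact order $|\lambda|^{-2k_0-2}$ at infinity, and increases to $c_\alpha|\lambda|^{\alpha-1}$ as $\Lambda\to\infty$. This proves (i).

The reproducing kernel norm of $U$ is $\|w\|_\Lambda^2=\int|\hat w|^2/(4\pi^2f_\Lambda)$. For $w\in C_c^\infty$ it decreases to $\|w\|_{\mathbb H}^2$. Fix $\Lambda$ with $\|u\|_\Lambda^2,\|v\|_\Lambda^2<\gamma$. Take an orthogonal basis $e$ whose elements have a common norm $\rho<1$ close enough to 1. This gives the bounds on $\mathbf c_0$ and $\mathbf c_1$.

The matrix function $\Psi=\overline{\hat e}\,\hat e^{\top}/(4\pi^2f_\Lambda)$ is continuous and rapidly decreasing, and $\int\Psi=\rho^2I$. For finitely many vectors $a_j$ and $\mathbf a(x)=\sum a_je^{-ijx}$,

$$\Big\|\sum_ja_j\cdot e(\cdot-Pj)\Big\|_\Lambda^2=\frac1{2\pi}\int_0^{2\pi}\mathbf a(x)^*\Big\{\frac{2\pi}P\sum_{l\in\mathbb Z}\Psi\Big(\frac{x+2\pi l}P\Big)\Big\}\mathbf a(x)\,dx.$$

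The Riemann sum in braces tends uniformly to $\rho^2I$ as $P\to\infty$. For large $P$ the left side is therefore at most $\sum|a_j|^2$. By duality, $R(z-z')-\sum_je(z-Pj)\cdot e(z'-Pj)$ is nonnegative definite. Take it as the covariance of $V$. □

Let $h\to0$ with $h\ge n^{-a/(2s+a)}$, and put

$$\tau^2=C_0(nh)^{-\alpha},\qquad\mu_k=\tau U(x_k/h),\qquad\xi_k=\mu_k+\{1-\tau^2R(0)\}^{1/2}Z_k.\tag{21}$$

Then $0\le r(k)\le C_0k^{-\alpha}$ for $k\ge1$, with equality for all large $k$. The spectral density of $\{\xi_k\}$ is at most

$$\frac1{2\pi}+\tau^2nh\sum_{l\in\mathbb Z}f_\Lambda\big(nh(\lambda+2\pi l)\big)\le C_0c_\alpha|\lambda|^{\alpha-1}+\frac1{2\pi}+o(1).$$

Apply Lemma 4.2 with $\beta_0=s\alpha/(4s+2a)$. This fixes the constant $c_*$ of Theorem 3.2. For $\kappa\le c_*\sigma$ we obtain a member of $\mathcal E_\kappa$ under which the data are, up to $O(1/n)$ in total variation,

$$Y_k=g(x_k)+\kappa\tau^m\mathsf H\big(U(x_k/h)\big)+\eta_k.\tag{22}$$

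Here $\mathsf H(t)=R(0)^{m/2}H_m(t/\sqrt{R(0)})$ is a fixed monic polynomial of degree $m$.

A large excursion of $U$ also magnifies the small fluctuations of $\mathsf H(U)$, and this could reveal the excursion. The prior in the next lemma contains a small smooth random term that masks these fluctuations.

**Lemma 4.4** *Let $u,v,\theta$ be as in Lemma 4.3, with $F=u^m-v^m\not\equiv0$. Fix a large $P$ and $\eta>0$, and let $\kappa\le c_*\sigma$. There are constants $B,c>0$ and i.i.d. random functions $\zeta_j$, supported inside $(-P/2,P/2)$ and with $\|\zeta_j\|_{C^{\lceil s\rceil}}\le B$, such that the following holds for all $\ell\ge1$ and all $h$ as in (21).*

*Put $M=\lfloor1/(Ph)\rfloor-1$ and $t=\kappa\tau^m\ell^{m/2}/2$. Let the $\omega_j$ be independent fair bits, independent of the $\zeta_j$, and let*

$$g(hz)=t\sum_{j=1}^M\big\{(2\omega_j-1)F+\ell^{-1/2}\zeta_j\big\}(z-Pj).\tag{23}$$

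*Let the errors be independent of $g$, with the law just constructed. For any estimates of $\omega_1,\dots,\omega_M$, the number $\mathcal N$ of wrong estimates satisfies, for all $w$,*

$$P(\mathcal N\ge w)\ge P\big\{\mathrm{Bin}(\lceil M/2\rceil,\,ce^{-\theta\gamma\ell/2})\ge w\big\}-\eta-O(1/n).$$

*Proof* We may work in the model (22). Take $P$ so large that $e$ is supported inside $Q=[-P/2,P/2]$, and write $V_j=V(\cdot+Pj)$. Give the statistician $V$, the $\eta_k$, the $X_j$ with $j\notin\{1,\dots,M\}$, and the functions

$$y_j=(2\omega_j-1)F+\ell^{-1/2}\zeta_j+2\ell^{-m/2}\mathsf H(X_j\cdot e+V_j)\quad\text{on }Q,\qquad1\le j\le M.$$

These determine the data. Given $V$, the pairs $(\omega_j,y_j)$ are independent of each other and of the other information supplied.

Let $\|\cdot\|_*$ be the norm of the Sobolev space $W^{k_0,2}(Q)$, which is an algebra. By Lemma 4.3, $E\|V_j\|_*^2\le E\|U\|_*^2<\infty$. Call $j$ good if $\|V_j\|_*\le B_0$. For large $B_0$, Markov's inequality shows that at least half of the indices are good with probability at least $1-\eta$.

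Fix $V$ and a good $j$, and omit the index $j$. The key identity is

$$-F+2u^m=F+2v^m=u^m+v^m.$$

It shows that, for both values of $\omega$,

$$y=u^m+v^m+2\ell^{-m/2}\mathsf H(V)+\ell^{-1/2}(\zeta+\varrho),\tag{24}$$

where

$$\varrho=2\ell^{-(m-1)/2}\big\{\mathsf H(X\cdot e+V)-\mathsf H(V)-\ell^{m/2}(\mathbf c_\omega\cdot e)^m\big\}.$$

The function $\varrho$ vanishes off the support of $e$. On the event $\Omega=\{|X-\sqrt\ell\,\mathbf c_\omega|\le1\}$ the terms of order $\ell^{m/2}$ cancel. Thus $\|\varrho\|_*\le C$ on $\Omega$, with $C$ independent of $\ell$.

We now choose $\zeta$. Let $\chi$ be smooth, supported inside $Q$ and equal to 1 on the support of $e$. Let $\varphi_1,\varphi_2,\dots$ be the trigonometric basis of $L^2(Q)$, and put

$$\zeta'=\chi\sum_{l\ge1}l^{-k_0}Z_l'\varphi_l$$

with i.i.d. standard normal $Z_l'$. The series converges almost surely in $C^{\lceil s\rceil}$. Each $\varrho$ above has Cameron–Martin norm at most $C\|\varrho\|_*$ for $\zeta'$.

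Call $\int\min(dP_0,dP_1)$ the overlap of two laws $P_0,P_1$. The laws of $\zeta'+\varrho$ and $\zeta'+\varrho'$ have overlap at least some $2c_1>0$, for all $\varrho,\varrho'$ arising on $\Omega$. Let $\zeta$ be $\zeta'$ conditioned on $\|\zeta'\|_{C^{\lceil s\rceil}}\le B$. For large $B$ the overlap remains at least $c_1$. None of these choices depends on $\ell$ or $n$.

Overlap is jointly concave. By (24), the laws of $y$ given $\Omega\cap\{\omega=0\}$ and given $\Omega\cap\{\omega=1\}$ therefore have overlap at least $c_1$. Moreover,

$$P(\Omega\mid\omega)\ge e^{-\theta\gamma\ell/2}P(|X|\le1).$$

Hence the Bayes error for $\omega_j$ is at least $ce^{-\theta\gamma\ell/2}$ at every good index.

Given all the information, the $\omega_j$ are independent. Any estimate of $\omega_j$ is wrong with conditional probability at least the smaller of its two posterior probabilities. Given $V$, these smaller probabilities are independent, and their means are the Bayes errors. This gives the binomial comparison. □

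Write $[F]_s=\sup_{x\ne y}|F(x)-F(y)|/|x-y|^s$. Problem (6) has no smoothness constraint. The next lemma shows that near-minimizers can nevertheless be used in (23).

**Lemma 4.5** *Let $0<s\le1$ and $\eta>0$. There are $u,v\in C_c^\infty$, with $v=0$ if $m$ is even, such that $F=u^m-v^m$ satisfies*

$$\|u\|_{\mathbb H}^2,\ \|v\|_{\mathbb H}^2<\gamma,\qquad[F]_s<1,\qquad F(0)>1-\eta.$$

*Proof* Put $\phi(x)=(1-|x|^s)_+$. Let $j$ range over $\{1\}$ for even $m$ and over $\{1,2\}$ for odd $m$. Taking absolute values in (6) gives functions $u_j\ge0$ with $\|u_j\|_{\mathbb H}^2\le\gamma$ and $F_0:=\sum u_j^m\ge\phi$ a.e. By weak compactness and the compact embedding, we may choose them to minimize $\sum\|u_j\|_{\mathbb H}^2$ under these constraints.

**Step 1: the minimizers are potentials.** Increasing $u_j$ preserves $F_0\ge\phi$. So $\langle u_j,w\rangle_{\mathbb H}\ge0$ for all nonnegative $w\in C_c^\infty$. This functional is a positive measure $\nu_j$ of finite energy, and $u_j$ is its Riesz potential (see Landkof, 1972):

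$$u_j(x)=\int|x-y|^{-\alpha}\nu_j(dy).$$

We use this lower semicontinuous version. It is positive everywhere unless $\nu_j=0$, so $F_0>0$ everywhere.

Averages of $|\cdot-y|^{-\alpha}$ over intervals centered at $x$ are at most $C|x-y|^{-\alpha}$. By dominated convergence and lower semicontinuity, every point where $u_j$ is finite is a Lebesgue point. Hence $F_0\ge\phi$ everywhere, and $S=\{F_0=\phi\}$ is a compact subset of $(-1,1)$.

Suppose $x\notin S$ and $\nu_j\ne0$. By lower semicontinuity, subtracting from $u_j$ a small bump supported near $x$ preserves $u_j\ge0$ and $F_0\ge\phi$. Minimality forces $\nu_j$ to vanish near $x$. Thus every $\nu_j$ is supported in $S$.

**Step 2: $[F_0]_s\le1$.** On each component of $\mathbb R\setminus S$, the $u_j$ are nonnegative and convex, so $F_0$ is convex. Monotone convergence shows that $F_0$ is continuous up to the finite endpoints of the component. On an unbounded component it decreases away from $S$.

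It follows that $0\in S$. Otherwise $F_0(0)$ would be at most the value of $\phi$ at an endpoint of its component, and this is less than $\phi(0)$.

Since $s\le1$, $\phi$ is convex on $[0,\infty)$. For a component of $(0,\infty)\setminus S$, consider the function equal to $F_0$ on that component and to $\phi$ elsewhere on $[0,\infty)$. It is convex, because $F_0\ge\phi$ with equality at the finite endpoints. The supremum of $\phi$ and all these functions is $F_0$. Hence $F_0$ is convex on $[0,\infty)$ and, being bounded, nonincreasing. For $0\le x<y$,

$$0\le F_0(x)-F_0(y)\le F_0(0)-F_0(y-x)\le1-\phi(y-x)\le(y-x)^s.$$

The negative half-line is treated in the same way. For $x<0<y$, both values lie in $[1-(y-x)^s,1]$. So $[F_0]_s\le1$ and $0<F_0\le F_0(0)=1$.

**Step 3: smoothing.** Let $\chi_T=\chi(\cdot/T)$, where $\chi\in C_c^\infty$, $0\le\chi\le1$ and $\chi=1$ near 0. Multiplication by $\chi_T$ is bounded on $\mathbb H$, uniformly in $T$ by scaling. Hence $\chi_Tu_j\to u_j$ in $\mathbb H$ as $T\to\infty$. Also $[\chi_T^m]_s=O(T^{-s})$.

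Fix a large $T$. Let a superscript $\iota$ denote convolution with a nonnegative mollifier of width $\iota$, and define

$$\tilde u_j=\chi_T\,u_j^\iota\left\{\frac{F_0^\iota}{\sum_l(u_l^\iota)^m}\right\}^{1/m}.$$

Near the support of $\chi_T$, both $F_0^\iota$ and $\sum u_l^\iota$ are bounded away from zero, uniformly for small $\iota$. So $\tilde u_j\in C_c^\infty$, and $\tilde u_j$ is $\chi_T$ times a fixed Lipschitz function of the $u_l^\iota$ and $F_0^\iota$.

These arguments converge to $u_l$ and $F_0$ locally in the Sobolev space of order $(1-\alpha)/2$. Composition with a Lipschitz function is continuous in that space, by dominated convergence in the double integral. Thus $\tilde u_j\to\chi_Tu_j$ in $\mathbb H$ as $\iota\to0$.

Finally, $\sum\tilde u_j^m=\chi_T^mF_0^\iota$ has Hölder seminorm at most $1+O(T^{-s})$, and its value at 0 tends to 1. Multiply the $\tilde u_j$ by a constant slightly below 1, take $T$ large and then $\iota$ small. Set $u=\tilde u_1$, and $v=-\tilde u_2$ if $m$ is odd. □

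**Lemma 4.6** *Let $0<s\le1$ and fix $D$. Uniformly over $\Sigma(s,L)\times\mathcal E_\kappa$, with probability tending to one, $g(jb/n)\in\Theta_j$ for all $D\le j\le\lfloor n/b\rfloor-D$.*

*Proof* Put $N=Db\le nh_n$, $\tau^2=C_0N^{-\alpha}$ and $\ell=2\ln(1/h_n)$. The mean of $g(x_k)$ over block $j+l$ is within $\psi_nt_l$ of $g(jb/n)$. By Lemma 4.1, the noise in all block means equals, up to $o_P(\psi_n)$, the block mean of $J(m)H_m(\xi_k)/m!$. It suffices to approximate these means by $2\psi_nA_l(u)$ within $\psi_n/(2D)$.

Fix a large $A$. Let $\xi'(x)$, $x\in\mathbb R$, be the part of the spectral integral of $\{\xi_k\}$ over $|\lambda|\le A/N$. Let ${:}\xi'(k)^m{:}$ be its Wick power. The block mean of $H_m(\xi_k)-{:}\xi'(k)^m{:}$ lies in the $m$-th chaos and has variance

$$m!\int_{\max|\lambda_l|>A/N}\Big|\frac1b\sum_{k=1}^be^{ik(\lambda_1+\dots+\lambda_m)}\Big|^2\prod_{l=1}^mf(\lambda_l)\,d\lambda.\tag{25}$$

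This increases when $f$ is replaced by its bound $C|\lambda|^{\alpha-1}$.

Let $\bar r$ and $\bar r_A$ be the covariances of that bound on $[-\pi,\pi]$ and on $[-A/N,A/N]$. Both are $O((1+|k|)^{-\alpha})$, uniformly in $A$. Integration by parts gives $|\bar r(k)-\bar r_A(k)|\le C|k|^{-1}(A/N)^{\alpha-1}$. So (25) is at most

$$\frac Cb\sum_{|k|<b}|\bar r(k)^m-\bar r_A(k)^m|\le Cb^{-a}\Big[\int_0^1x^{-a}\min\{1,(Ax/D)^{\alpha-1}\}dx+o(1)\Big].$$

The integral tends to 0 as $A\to\infty$. By hypercontractivity and a union bound, we can fix $A$ so that these differences contribute at most $\psi_n/(4D)$ in every block, with probability tending to one.

Put $U_j(z)=\xi'(jb+Nz)/\tau$. By (3), its spectral density is at most $(1+o(1))c_\alpha|\lambda|^{\alpha-1}1_{[-A,A]}(\lambda)$. Hence every $w$ in its reproducing kernel unit ball satisfies

$$\|w\|_{\mathbb H}\le1+o(1),\qquad\|w\|_\infty+\|w'\|_\infty\le C.$$

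The variances of $U_j$ and $U_j'$ are bounded, so $P(\sup_{[-1,1]}|U_j|\le B)\ge1/2$ for some constant $B$.

The Gaussian isoperimetric inequality (Borell, 1975) says that a set of probability at least $1/2$, enlarged by $t$ times this unit ball, has probability at least $1-e^{-t^2/2}$. Take $t=(1+\eta)\sqrt\ell$. There are $O(1/h_n)$ indices $j$. So with probability tending to one, each $j$ has a $w_j$ in the unit ball with

$$\sup_{[-1,1]}\big|U_j-(1+\eta)\sqrt\ell\,w_j\big|\le B.$$

On this event, the mean of ${:}\xi'(k)^m{:}$ over block $j+l$ is

$$\tau^m\ell^{m/2}\{(1+\eta)^mA_l(w_j)+o(1)\},$$

uniformly in $j$ and $l$. By (8), $\kappa\tau^m\ell^{m/2}\sim2\psi_n\gamma^{m/2}$. Take

$$u=\sqrt\gamma\,\Big\{\frac{J(m)}{m!\,\kappa}\Big\}^{1/m}\frac{w_j}{\max(1,\|w_j\|_{\mathbb H})}.$$

Then $\|u\|_{\mathbb H}^2\le\gamma$. The $A_l$ are bounded on bounded subsets of $\mathbb H$, so the remaining error is at most $\psi_n/(4D)$ when $\eta$ is small and $n$ is large. □

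*Proof of Theorem 3.1* **Upper bounds.** Rescale $I_{ij}$ to $[0,1]$. The normalized Gram matrix of the monomials at the design points converges to an invertible matrix as $N_i\to\infty$. So the coefficients of the fit are weighted sums with weights $O(1/N_i)$. In particular, Lemma 4.1 and (15) apply to $e_{ij}=\|\hat b_{ij}-b_{ij}\|_\infty$.

The fit reproduces polynomials. On an interval without a break point, $|g_i-g|$ and $|b_{ij}|$ are therefore at most $CL2^{-is}$. On the other intervals, of which there are at most $2K$ per level, they are at most $CL$.

Considering the cases $e_{ij}\le\delta_i/2$ and $e_{ij}>\delta_i/2$ gives

$$\big\|\hat b_{ij}I(\|\hat b_{ij}\|_\infty>\delta_i)-b_{ij}\big\|_\infty\le2\min(\|b_{ij}\|_\infty,\delta_i)+3e_{ij}I(e_{ij}>\delta_i/2).\tag{26}$$

For large $C_2$, (15) gives $P(e_{ij}>\delta_i/2)\le C2^{-8(i-p)}$. By the Cauchy–Schwarz inequality,

$$E\{e_{ij}^2I(e_{ij}>\delta_i/2)\}\le CN_i^{-a}2^{-4(i-p)}.\tag{27}$$

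Since $g_q=g_p+\sum b_{ij}$, the square root of the MISE is at most a constant times

$$N_p^{-a/2}+\sum_{i=p}^{q-1}\Big\{2^{-is}+(K2^{-i})^{1/2}\delta_i+N_i^{-a/2}2^{-2(i-p)}\Big\}+2^{-qs}+(K2^{-q})^{1/2}.$$

Let $2^p\asymp n^{a/(2s+a)}$. Because $a<1$ and $K\le C2^p$, the sum is $O(2^{-ps}+N_p^{-a/2})$. The choice of $\epsilon$ controls the last two terms. This proves the upper bound in (10).

For $p=0$ and $K=0$, (26) and (27) give

$$E\|\hat g-g\|_\infty\le Cn^{-a/2}+C\sum_{i<q}\Big\{\min(2^{-is},\delta_i)+N_i^{-a/2}2^{-3i/2}\Big\}+C2^{-qs}.$$

Since $\delta_i\le C(\ln n)^{m/2}N_i^{-a/2}$, this has the order stated in (11).

**Lower bounds.** Decreasing $\kappa$ if necessary, assume $\kappa\le c_*\sigma$. Apply Lemma 4.4 with $\eta=1/4$, $v=0$ and any nonzero $u\in C_c^\infty$ with $\|u\|_{\mathbb H}^2<\gamma$. The functions (23) belong to $\Sigma(s,L)$ as soon as $t/h^s$ is below a fixed constant.

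Given $\tilde g$, estimate $\omega_j$ by choosing whichever of $\pm tF$ is closer to $\tilde g(h(\cdot+Pj))$ on $[-P/2,P/2]$. Distance is measured in $L^2$ or in sup-norm, according to the loss. A wrong estimate implies

$$\big\|(\tilde g-g)(h(\cdot+Pj))\big\|\ge t\big(\|F\|-C\ell^{-1/2}\big).\tag{28}$$

For (10), fix $\ell$ so large that the right side is at least $t\|F\|/2$. Take $h=C_4n^{-a/(2s+a)}$, with $C_4$ large enough for $g\in\Sigma(s,L)$. With probability at least $1/2$, a fixed fraction of the $M$ estimates is wrong. Then $\int(\tilde g-g)^2\ge cMht^2\ge cn^{-2sa/(2s+a)}$.

For (11), take $h=C_4\{(\ln n)^m/n^a\}^{1/(2s+a)}$ and $\ell=2\gamma^{-1}\ln(1/h)$. Again $g\in\Sigma(s,L)$ for large $C_4$. Now $Me^{-\theta\gamma\ell/2}\asymp h^{\theta-1}\to\infty$, so some estimate is wrong with probability at least $1/2$. Then (28) gives (11).

Each argument uses a single error law for each $n$, so knowing that law does not help. □

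*Proof of Theorem 3.2* **Upper bound.** Put

$$\pi_D=\sup_{\|u\|_{\mathbb H}^2,\|v\|_{\mathbb H}^2\le\gamma}\ \min_{-D\le l<D}\{A_l(u)-A_l(v)+t_l\}.$$

We claim that $\limsup_{D\to\infty}\pi_D\le1$. Otherwise there are $\rho>1$ and pairs $u_D,v_D$, along a subsequence, for which the minimum is at least $\rho$. We may assume that they converge to $u,v$ weakly in $\mathbb H$ and strongly in $L^m[-1,1]$. Then

$$u^m-v^m\ge\rho-|x|^s\ge\rho(1-|x|^s)\quad\text{a.e. on }[-1,1].$$

Dividing $u$ and $v$ by $\rho^{1/m}$ contradicts (6).

Subtracting two instances of (9) shows that $\Theta_j$ has diameter at most $2\psi_n(\pi_D+1/D)$. On the event of Lemma 4.6, the error of $g_D^*$ on the interior blocks is thus at most

$$\psi_n(\pi_D+1/D+D^{-s}).$$

There are only $O(D)$ boundary blocks. By Lemma 4.1, the error there is at most $\psi_n(2/D)^s+O_P(b^{-a/2})$, and $b^{-a/2}=o(\psi_n)$.

By (9), $g_D^*$ is always within $C\psi_n$ of $\bar Y_j$ on block $j$. So (15) shows that $\psi_n^{-1}\|g_D^*-g\|_\infty$ is bounded in $L^2$, uniformly over the class. The bounds in probability therefore pass to expectations. Letting $n\to\infty$ and then $D\to\infty$, and taking a diagonal sequence, proves the upper bound.

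**Lower bound.** Take $u,v$ from Lemma 4.5. Choose $P$ so large that every sum $\sum_j\pm F(\cdot-Pj)$ has Hölder seminorm at most $[F]_s$. Apply Lemma 4.4 with $h=h_n$ and $\ell=2\gamma^{-1}\ln(1/h_n)$.

By (8), $t\sim\psi_n$. The functions (23) then satisfy $[g]_s\le L([F]_s+o(1))$ and $\|g\|_\infty\to0$, so they belong to $\Sigma(s,L)$. As before, $Me^{-\theta\gamma\ell/2}\to\infty$. With probability at least $1-\eta-o(1)$ some bit is estimated wrongly, and (28) gives

$$\|\tilde g-g\|_\infty\ge(1-\eta-o(1))\psi_n.$$

Since $\eta$ is arbitrary, (12) follows.

**Linear estimators.** Let $m$ be even and keep $u,F,P$ as above. Then $v=0$, the $X_j$ are scalars, and $u=\mathbf c_0e$ with $\mathbf c_0^2\le\theta\gamma$. Put

$$h=2^{2/(2s+a)}h_n,\qquad t=Lh^s=2^{2s/(2s+a)}\psi_n.$$

Use the sequence (21) with $G=\kappa H_m$. This law lies in $\mathcal E_\kappa$ because $c_*^2\le1/m!$. Let $g(hz)=t\sum_{j=1}^M(2\omega_j-1)F(z-Pj)$ with independent fair bits, so that $g\in\Sigma(s,L)$. By (20),

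$$E(Y_k\mid\omega_j,X_j,\ 1\le j\le M)=\sum_{j=1}^MT_jF(x_k/h-Pj),$$

where

$$T_j=t(2\omega_j-1)+\kappa\tau^m\mathbf c_0^{-m}H_m(X_j).$$

Choose $z_n$ so that $\kappa\tau^m\mathbf c_0^{-m}E\{H_m(X_1)\mid X_1>z_n\}=t$, and put $\Omega_j=\{\omega_j=0,X_j>z_n\}$. By (8), $z_n^2\sim2\gamma^{-1}\mathbf c_0^2\ln(1/h)$. Hence $P(\bigcup_j\Omega_j)\to1$.

We have $ET_j=0$ and $E(T_j\mid\Omega_j)=0$, and so also $E(T_j\mid\Omega_j^c)=0$. Let $\mathcal F$ be generated by the $\Omega_j$. Then $E(Y_k\mid\mathcal F)=0$ for all $k$, so $E(\tilde g\mid\mathcal F)=0$ for every linear $\tilde g$. On $\Omega_j$, however, $g(hPj)=-tF(0)$. Jensen's inequality gives

$$E\|\tilde g-g\|_\infty\ge tF(0)\,P\Big(\bigcup_j\Omega_j\Big)\ge(1-\eta-o(1))\,2^{2s/(2s+a)}\psi_n.$$

Letting $\eta\to0$ completes the proof. □

*Proof of Theorem 3.3* Part (i) is contained in the proof of Theorem 3.1, because $C_2$ does not depend on $s$ or $L$.

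For (ii), a retained detail has error $e_{ij}\le3B_i$. A discarded detail has error at most $B_i\le e_{ij}$. In both cases the error is at most $\min(e_{ij},3B_i)$. By Lemma 4.1, the square root of the MISE of $\check g$ is at most

$$C\sum_{i<q'}\min(N_i^{-a/2},2^{-is})+C2^{-q's}.$$

By (15), the same bound holds for the sup-norm risk with $N_i^{-a/2}$ multiplied by $(\ln n)^{m/2}$. These bounds give (10) and (11).

For (iii), suppose that $\tilde g$ attains either minimax rate on $\Sigma(s,L)\times\mathcal E(m,\alpha')$. Then for some $\beta'>sa/(2s+a)$,

$$\int(\tilde g-g)^2=O_P(n^{-2\beta'})\tag{29}$$

uniformly over that class. Apply Lemma 4.2 with a small $\kappa$ and i.i.d. $\mu_k$ of standard deviation $n^{-2}$. It gives a member of $\mathcal E(m,\alpha')$ within $O(1/n)$ of $\{\eta_k\}_{k\le n}$ in total variation. So (29) also holds for the errors $\eta_k$, uniformly over $\Sigma(s,L)$.

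Now use (22) with $g=0$ and $h=C_4\{(\ln n)^m/n^a\}^{1/(2s+a)}$. The data are $W(x_k)+\eta_k$, where $W(x)=\kappa\tau^m\mathsf H(U(x/h))$.

With probability tending to one, $U$ and its first $\lceil s\rceil$ derivatives are $O(\sqrt{\ln n})$ on $[0,1/h]$. On this event $W\in\Sigma(s,L)$, provided $C_4$ is large. The Paley–Zygmund inequality gives $\int W^2\ge c\tau^{2m}$ with probability bounded away from zero.

Apply (29) conditionally on $W$. With probability bounded away from zero,

$$\int\tilde g^{\,2}\ge c\tau^{2m}\ge c\,n^{-2sa/(2s+a)}(\ln n)^{-m}.$$

Up to $O(1/n)$ in total variation, these data come from $g=0\in\Sigma(s',L)$ and an error law in $\mathcal E(m,\alpha)$. Since $s'>s$ and $\|\tilde g\|_\infty^2\ge\int\tilde g^{\,2}$, both risks exceed the minimax rates of that class by a power of $n$. □

## References

Alpert, B. K. (1993). A class of bases in $L^2$ for the sparse representation of integral operators. *SIAM Journal on Mathematical Analysis 24*, 246–262.

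Borell, C. (1975). The Brunn–Minkowski inequality in Gauss space. *Inventiones Mathematicae 30*, 207–216.

Caron Parte, E., Dedecker, J., Michel, B. (2026). Choosing the penalty in nonparametric regression: short and long-range dependence. arXiv:2609.29231.

Chen, W.-K., Dafnis, N., Paouris, G. (2015). Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. *Advances in Mathematics 280*, 643–689.

Csörgő, S., Mielniczuk, J. (1995). Nonparametric regression under long-range dependent normal errors. *The Annals of Statistics 23*, 1000–1014.

Delyon, B., Juditsky, A. (1996). On minimax wavelet estimators. *Applied and Computational Harmonic Analysis 3*, 215–228.

Di Nezza, E., Palatucci, G., Valdinoci, E. (2012). Hitchhiker's guide to the fractional Sobolev spaces. *Bulletin des Sciences Mathématiques 136*, 521–573.

Donoho, D. L. (1994). Asymptotic minimax risk for sup-norm loss: solution via optimal recovery. *Probability Theory and Related Fields 99*, 145–170.

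Feng, Y., Beran, J. (2013). Optimal convergence rates in non-parametric regression with fractional time series errors. *Journal of Time Series Analysis 34*, 30–39.

Hall, P., Hart, J. D. (1990). Nonparametric regression with long-range dependence. *Stochastic Processes and Their Applications 36*, 339–351.

Johnstone, I. M., Silverman, B. W. (1997). Wavelet threshold estimators for data with correlated noise. *Journal of the Royal Statistical Society, Series B 59*, 319–351.

Korostelev, A. P. (1993). An asymptotically minimax regression estimator in the uniform norm up to exact constant. *Theory of Probability and Its Applications 38*, 737–743.

Kulik, R., Raimondo, M. (2009). Wavelet regression in random design with heteroscedastic dependent errors. *The Annals of Statistics 37*, 3396–3430.

Landkof, N. S. (1972). *Foundations of modern potential theory*. Berlin: Springer.

Li, L., Xiao, Y. (2007). Mean integrated squared error of nonlinear wavelet-based estimators with long memory data. *Annals of the Institute of Statistical Mathematics 59*, 299–324.

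Lou, M., Bresler, G., Pananjady, A. (2025). Efficient reductions from a Gaussian source with applications to statistical-computational tradeoffs. Preprint.

Moldavskaya, E. (2026). From Hermite chaos to an attractive log-gas: explicit high-rank limits of iterated-logarithm and tail constants. arXiv:2610.27261.

Mori, T., Oodaira, H. (1986). The law of the iterated logarithm for self-similar processes represented by multiple Wiener integrals. *Probability Theory and Related Fields 71*, 367–391.

Nourdin, I., Nualart, D. (2020). The functional Breuer–Major theorem. *Probability Theory and Related Fields 176*, 203–218.

Nualart, D. (2006). *The Malliavin calculus and related topics* (2nd ed.). Berlin: Springer.

Taqqu, M. S. (1975). Weak convergence to fractional Brownian motion and to the Rosenblatt process. *Zeitschrift für Wahrscheinlichkeitstheorie und Verwandte Gebiete 31*, 287–302.

Wang, Y. (1996). Function estimation via wavelet shrinkage for long-memory data. *The Annals of Statistics 24*, 466–484.

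Yang, Y. (2001). Nonparametric regression with dependent errors. *Bernoulli 7*, 633–655.
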